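# Range-based volatility estimation with portfolio candlesticks: The optimal exponential rate in the number of assets

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C22

**Keywords:** Spot volatility; Range-based estimation; Minimax risk; Portfolios; Brownian convex hull

**Abstract.** The optimal estimator of spot variance from a single candlestick has a relative mean squared error of about 0.21. We determine how far this can be lowered by observing, over the same interval, the exact candlesticks of portfolios of $d$ assets. Prices follow an Itô semimartingale with finite-activity jumps and an unknown nonsingular spot covariance matrix. In the Brownian limit experiment, the minimax risk for the variance of one asset lies between $c\,d^{-7}2^{-d}$ and $C\,2^{-d}$ under both quadratic and Stein's loss, where $c$ and $C$ are absolute constants. The exponential gain is available even when the assets are independent. Finitely many portfolios attain it if the covariance matrix has a bounded condition number, but exponentially many are necessary.

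## 1. Introduction

Since Parkinson (1980) and Garman and Klass (1980), high and low prices have been used to sharpen volatility estimates without shortening the sampling interval. Bollerslev, Li and Li (2024) solved the resulting decision problem for one asset. They derived the best scale-equivariant estimator of spot variance from the open, high, low and close prices of one interval. Its asymptotic quadratic risk is about 0.21, against $2/3$ for the best estimator based on the return alone.

Assets can also be combined. The return of a portfolio is determined by the returns of its components, but its high and low are not determined by theirs. Each portfolio therefore contributes a new candlestick. We ask how accurately the variance of one asset can be estimated from the noise-free candlesticks of all portfolios of $d$ assets over a single interval.

We show that the minimax risk in the limit experiment is $2^{-d}$, up to a factor polynomial in $d$. The upper bound requires no factor structure and no link between the volatilities of different assets. The other assets serve only to select sampling times. Portfolio highs reveal the prices of all assets at the unobserved times when those highs are attained. We show that enough of these prices can be put in chronological order to form a very accurate realized variance. The lower bound applies to every measurable estimator, even if the covariance matrix is known up to scale. It measures the randomness in the time spent on stretches of the path that affect no high or low.

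The closest results are those of Bollerslev, Li and Li (2024), which build on Li, Wang and Zhang (2024) and are developed further for multiple intervals by Bollerslev et al. (2026). In that setting the gain over returns is a constant factor; Meilijson (2011) computes a Cramér–Rao efficiency of about 8.5. Ranges of cross rates and portfolios are used by Brandt and Diebold (2006) and Bannouh et al. (2009) to estimate covariances by polarization. Rogers and Zhou (2008) and Simsek (2025) estimate covariances from the assets' own candlesticks. All of these procedures use at most polynomially many portfolios, and our lower bound shows that the single-interval risk of any such procedure decays at most polynomially in $d$.

Our analysis also draws on work on convex hulls of random paths. Eldan (2014) and Tikhomirov and Youssef (2017) studied the roughly exponential time that a high-dimensional walk needs to absorb the origin in its hull. Kabluchko et al. (2017) gave exact absorption probabilities for random walks. Kabluchko (2026) treats absorption and intersection for Brownian hulls, and finds that two such hulls first meet on the time scale $e^d$. Our Lemma A.1 is an estimate of this type, based on the conic approach of Kabluchko et al. (2017). To our knowledge, the precision with which the hull determines volatility in high dimension has not been established in this literature.

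Section 2 gives the setting, the two bounds and a comparison of risks. Section 3 concludes. The proofs are in the Appendix.

## 2. Range-based volatility estimation with portfolios

### 2.1. Theoretical setting and asymptotic risk

The vector of $d$ log prices is an Itô semimartingale

$$P_t=P_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s+J_t .\tag{2.1}$$

Here $b$ and the $d\times d$ matrix $\sigma$ are càdlàg and adapted, $W$ is a standard Brownian motion in $\mathbb R^d$, and $J$ is a pure-jump process with spot Lévy measure $F_t$. Write $\Sigma_t=\sigma_t\sigma_t^\top$. The target is $\Sigma_{t,11}$, the spot variance of the first asset at a fixed time $t$. We impose the multivariate form of the assumption in Bollerslev, Li and Li (2024).

**Assumption 1.** There are stopping times $T_m\uparrow\infty$, finite constants $A_m$ and $\kappa>0$ such that (i) $|b_s|+\|\sigma_s\|+\|\sigma_s^{-1}\|+F_s(\mathbb R^d\setminus\{0\})\le A_m$ for $s\le T_m$; and (ii) $\mathbb E\|\sigma_{s\wedge T_m}-\sigma_{s'\wedge T_m}\|^2\le A_m|s-s'|^{2\kappa}$ for all $s,s'$.

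A *portfolio* is a linear combination $v^\top P$ of log prices, with $v\in\mathbb R^d$. Cross rates and geometric indices are examples. On $\mathcal T_i=[(i-1)\Delta,i\Delta]$, define

$$r_i=\frac{P_{i\Delta}-P_{(i-1)\Delta}}{\sqrt\Delta},\qquad u_i(v)=\sup_{s\in\mathcal T_i}\frac{v^\top(P_s-P_{(i-1)\Delta})}{\sqrt\Delta}.\tag{2.2}$$

The candlestick of portfolio $v$ consists of its return $v^\top r_i$, its high $u_i(v)$ and its low $-u_i(-v)$. Neither the times of the highs and lows nor their order is observed.

The function $u_i$ is the support function of the closed convex hull $K_i$ of the normalized path. Observing all candlesticks thus amounts to observing $Z_i=(r_i,K_i)$. Let $\mathcal Z$ be the set of pairs $(r,K)$ in which $K\ne\{0\}$ is compact, convex and contains $0$ and $r$. We equip it with the Euclidean and Hausdorff distances. Matrices act on both components.

An *estimator* is a Borel function $f:\mathcal Z\to(0,\infty)$. It is *scale-equivariant* if $f(\lambda z)=\lambda^2f(z)$ for $\lambda>0$, and *regular* if it is also continuous. It *uses $N$ portfolios* if it depends only on $r$ and on $u(\pm v)$ for $N$ fixed vectors $v$.

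Let $B$ be a standard Brownian motion in $\mathbb R^d$, and put $\zeta=(B_1,\operatorname{conv}B[0,1])$. The coupling argument of Bollerslev, Li and Li (2024) extends directly.

**Proposition 1.** *Fix $d$ and suppose that Assumption 1 holds. If $f$ is regular, $\Delta\to0$ and $i\Delta\to t$, then $f(Z_i)/\Sigma_{t,11}$ converges in distribution to $f(\sigma_t\zeta)/\Sigma_{t,11}$, with $\zeta$ independent of $\sigma_t$.*

Accordingly, for positive definite $\Sigma$ we define the asymptotic risk as the risk in the limit experiment,

$$R(f;\Sigma,L)=\mathbb E\,L\big(f(\Sigma^{1/2}\zeta)/\Sigma_{11}\big).\tag{2.3}$$

Throughout, $L$ is either the quadratic loss $(x-1)^2$ or Stein's loss $x-\log x-1$. For any estimator, regular or not, (2.3) is the exact risk in the submodel $P=\Sigma^{1/2}W$.

### 2.2. A lower bound on the risk

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $d\ge1$, every positive definite $\Sigma$, either loss and every estimator $f$,*

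$$\sup_{s>0}R(f;s\Sigma,L)\ge c\,d^{-7}\,2^{-d}.$$

*If $f$ uses $N\ge1$ portfolios, the left side is also at least $c/(Nd^3)$.*

**Comment 1.** The risk of a scale-equivariant estimator does not depend on $s$. For such estimators the bounds therefore hold at every covariance matrix.

**Comment 2.** By the second bound, a risk of order $2^{-d}$ requires at least of order $2^d/d^3$ portfolios.

### 2.3. Estimation at the optimal exponential rate

We first construct an estimator $g$ for the case in which $\Sigma$ is a multiple of the identity. Let $d\ge2$, and write $x=(x',x'')\in\mathbb R^{d-1}\times\mathbb R$. The construction involves an absolute constant $\Gamma\ge1$ and an integer $m=m(d)$, both chosen in the Appendix.

*Step 1: Recovering points on the path.* Enumerate the nonzero rational vectors of $\mathbb R^{d-1}$ as $v_1,v_2,\dots$. For $1\le j\le m$, let $x_j$ be the vector of right partial derivatives of $u$ at $(v_j,0)$. Almost surely this portfolio attains its high at a unique time $\tau_j$, and $x_j$ is the position of the path at that time. Put $x_0=0$ and $x_{m+1}=r$, with $\tau_0=0$ and $\tau_{m+1}=1$.

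*Step 2: Ordering the points.* As a rough measure of $|\tau_j-\tau_k|$, use

$$\delta(j,k)=|x_j'-x_k'|^2/|r'|^2+2^{-d}.$$

For $k\neq0$, write $j\prec k$ if there are indices $0=j_0,j_1,\dots,j_p=j$, with $p\ge0$, such that

$$\Gamma^2\,\delta(j_{a-1},j_a)<\delta(j_{a-1},k),\qquad a=1,\dots,p.\tag{2.4}$$

The idea is that $x_j$ can be reached from the open by steps too short to pass over $x_k$. Among the chains $0=k_0\prec k_1\prec\dots\prec k_q=m+1$ of distinct indices, select one that minimizes $\sum_a\delta(k_{a-1},k_a)^2$, breaking ties lexicographically. Such a chain exists because $0\prec m+1$.

*Step 3: Forming a realized variance.* Put

$$RV=\sum_{a=1}^q\big(x''_{k_a}-x''_{k_{a-1}}\big)^2 .\tag{2.5}$$

With $\bar s=|r'|^2/(d-1)$, let $g$ be the point of $[\bar s/\Gamma,\Gamma\bar s]$ closest to $RV$. On the null set $\{r'=0\}$, let $g$ be the squared diameter of $K$.

The last coordinate plays no part in selecting the chain. Hence, whenever the chain is correctly ordered, (2.5) is conditionally unbiased, although its sampling times are unknown. For general $\Sigma$, we apply $g$ after whitening the data with an estimate of $\Sigma/\Sigma_{11}$ from the same interval.

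**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $d\ge2$.*

*(a) There is a scale-equivariant estimator $f$ with $R(f;\Sigma,L)\le C2^{-d}$ for both losses and all positive definite $\Sigma$.*

*(b) For every $M\ge1$ there is a regular estimator $f$, using finitely many portfolios, with $R(f;\Sigma,L)\le C2^{-d}$ for both losses and all $\Sigma$ with condition number at most $M$.*

Theorems 1 and 2 together determine the exponential rate.

**Corollary 1.** *For either loss and $d\ge2$, the minimax risk $R_d^*=\inf_f\sup_\Sigma R(f;\Sigma,L)$ satisfies*

$$c\,d^{-7}2^{-d}\le R_d^*\le C\,2^{-d}.$$

*In particular, $(R_d^*)^{1/d}\to1/2$.*

**Comment 3.** Proposition 1 applies to the estimator in part (b), so the gain carries over to the limit distribution in model (2.1). The limit $\Delta\to0$ is taken with $d$ fixed.

**Comment 4.** Informally, the base 2 arises as follows. The risk is governed by the sum of squared gaps between the times at which some portfolio attains its high. A given time lies in a gap longer than $\varepsilon$ about as often as a Poisson variable with mean $\log(1/\varepsilon)$ exceeds $d$. A typical gap therefore has length near $e^{-d}$. The risk, however, is governed by the integral over $\varepsilon$, and

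$$\int_0^1\frac{\varepsilon\,(\log(1/\varepsilon))^k}{k!}\,d\varepsilon=2^{-k-1}.\tag{2.6}$$

For $k$ near $d$, this integral is dominated by unusually long gaps, of length near $e^{-d/2}$.

### 2.4. Risk comparisons

**Table 1.** Minimax quadratic risk for one variance from one interval, with $\Sigma$ unknown.

| Data | Risk |
|---|---|
| One return | $2/3$ |
| $n$ equally spaced returns within the interval | $2/(n+2)$ |
| The asset's candlestick | about $0.21$ |
| The $d$ assets' own candlesticks | about $0.21$ |
| Candlesticks of $N$ fixed portfolios | at least $c/(Nd^3)$ |
| Candlesticks of all portfolios | between $c\,d^{-7}2^{-d}$ and $C\,2^{-d}$ |

The first three entries are risks of best equivariant estimators, which are minimax by the Hunt–Stein theorem. The third is computed from Table 1 of Bollerslev, Li and Li (2024). For the fourth, take $\Sigma=\operatorname{diag}(s,1,\dots,1)$, so that the other candlesticks are independent noise.

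The improvement thus comes entirely from combining assets before recording highs and lows. Up to polynomial factors, the portfolio candlesticks of one interval are worth $2^d$ returns sampled within it.

## 3. Concluding remarks

With exact portfolio highs and lows, the optimal single-interval risk decays exponentially in the number of assets, with base exactly 2. We have not determined the polynomial factor, and our proof gives no explicit upper bound on the number of portfolios required.

The result measures the information in range data and is not a practical recommendation. The constant $C$ is large. The estimator also compares the highs of nearly identical portfolios, so it should not be expected to share the robustness of ordinary candlesticks to microstructure noise. How much of the gain survives at a given noise level remains open.

## Appendix A. Proofs

Below, $c$ and $C$ are positive absolute constants that may change from line to line, $\xi$ is a standard normal variable, and $\mathbb B(x,a)$ is the closed ball with center $x$ and radius $a$.

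**Proof of Proposition 1.** By localization, we may assume that the bounds in Assumption 1 hold globally. A jump occurs in $\mathcal T_i$ with probability $O(\Delta)$, and the drift contributes $O(\Delta)$. By Doob's inequality, $\int_{(i-1)\Delta}^s(\sigma_{s'}-\sigma_{(i-1)\Delta})\,dW_{s'}$ is $O_p(\Delta^{1/2+\kappa})$ uniformly on $\mathcal T_i$.

The normalized price path is therefore uniformly within $o_p(1)$ of $\sigma_{(i-1)\Delta}$ times an independent standard Brownian motion. The endpoint and the hull are Lipschitz functions of the path, and $\sigma_{(i-1)\Delta}\to\sigma_t$ in probability. The continuous mapping theorem completes the proof. □

To prove Theorem 1, we first establish two lemmas on convex hulls. A *killed walk with mesh $h$* is a walk $(S_k)_{0\le k\le n}$ with $S_0=0$ and independent $N(0,hI_d)$ steps, where $n$ is independent of the steps and $\mathbb P(n\ge k)=e^{-hk}$. We use two published results.

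**(F1)** (Conic Crofton formula; Amelunxen and Lotz, 2017, Eq. (2.10).) Let $\mathcal C$ be a polyhedral cone that is not a linear subspace. Let $V$ be the dimension of the face whose relative interior contains the projection of a standard Gaussian vector onto $\mathcal C$. A uniformly random subspace of codimension $d$ meets $\mathcal C\setminus\{0\}$ with probability $2\,\mathbb P(V\in\{d+1,d+3,\dots\})$.

**(F2)** (Abramson and Pitman, 2011, Theorem 7.) For a scalar killed walk with mesh $h$, record the number of steps $j$ and the increment $x$ of each face of the least concave majorant. These pairs form a Poisson process with intensity $j^{-1}e^{-jh}\,\mathbb P(S_j\in dx)$.

Part (a) of the next lemma also follows from Theorem 2.1 of Kabluchko et al. (2017).

**Lemma A.1.** *(a) Let $S^+$ and $S^-$ be independent killed walks in $\mathbb R^d$ with mesh $h$. Put $H=\operatorname{conv}\{S_k^\pm:1\le k\le n^\pm\}$ and $\Lambda=-\log(1-e^{-h})$. Then*

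$$\mathbb P(0\in H)\ge 2e^{-\Lambda}\Lambda^{d+1}/(d+1)!\,.$$

*(b) Let $B^+$ and $B^-$ be independent standard Brownian motions in $\mathbb R^d$, and put $p_d(\varepsilon)=\mathbb P(0\in\operatorname{conv}\{B_s^\pm:\varepsilon\le s\le1\})$. Then $\int_0^1p_d(\varepsilon)\,d\varepsilon\le C2^{-d}$.*

**Proof.** For an integer $m\ge0$, let $H_m$ be the convex hull of the points $B^\pm_{kh}$ with $\max(m,1)\le k\le m+n^\pm$. Given $n^\pm$, define

$$\mathcal C^\pm=\{y\in\mathbb R^{m+n^\pm}:y_1=\dots=y_m\ge y_{m+1}\ge\dots\ge y_{m+n^\pm}\ge0\}.$$

Consider the Gaussian matrix whose columns are the steps of the two walks. Summation by parts shows that $0\in H_m$ exactly when its kernel contains a nonzero point of $\mathcal C^+\times\mathcal C^-$. Hence (F1) gives

$$\mathbb P(0\in H_m)=2\,\mathbb P\big(V^++V^-\in\{d+1,d+3,\dots\}\big),\tag{A.1}$$

where $V^\pm$ are the independent face dimensions for $\mathcal C^\pm$. Values of $n^\pm$ for which there are at most $d$ columns contribute zero to both sides.

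Projection onto $\mathcal C^\pm$ is isotonic regression followed by taking positive parts. Thus $V^\pm$ is distributed as the number of faces with positive slope in the least concave majorant of the origin and the points $(kh,\beta_{kh})$, $m\le k\le m+n^\pm$, where $\beta$ is a scalar Brownian motion. For $m=0$, (F2) shows that $V^\pm$ is Poisson with mean $\Lambda/2$. This proves (a).

For (b), take $m\ge1$ and $h=\varepsilon/m$. First omit the origin. By (F2), the faces of the majorant form a Poisson process independent of $\beta_\varepsilon$. Their slopes $a$ have intensity

$$\sum_{j\ge1}\frac{e^{-jh}}{j}\sqrt{\frac{jh}{2\pi}}\,e^{-jha^2/2}\le\int_0^\infty\frac{e^{-s(1+a^2/2)}}{\sqrt{2\pi s}}\,ds=\frac1{\sqrt{2+a^2}}.$$

Adding the origin creates a first face with slope $a^*=\max_k\beta_{kh}/(kh)$ and retains the faces with smaller slope. Moreover, $a^*>a$ if and only if

$$\beta_\varepsilon-a\varepsilon+\sum_{\text{faces}}\text{duration}\times(\text{slope}-a)^+>0 .$$

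So $a^*$ is a stopping time when $\beta_\varepsilon$ is revealed first and the faces are then revealed in order of decreasing slope. By the strong Markov property, given $a^*$, the number of faces with slope in $(0,a^*)$ is Poisson with mean at most $\log(1+\sqrt2\max(a^*,0))$.

By time inversion, $a^*\le\sup_{s\ge\varepsilon}\beta_s/s\overset d=|\xi|/\sqrt\varepsilon$. Also,

$$\log(1+\sqrt2|\xi|/\sqrt\varepsilon)\le\tfrac12\log(1/\varepsilon)+\log(1+\sqrt2|\xi|).$$

It follows that $V^++V^-$ is stochastically dominated by $\Pi_\varepsilon+\Pi'$. Here $\Pi_\varepsilon$ is Poisson with mean $\log(1/\varepsilon)$, and $\Pi'$ is an independent integer variable whose law is free of $m$ and $\varepsilon$, with $\mathbb E2^{\Pi'}=4(1+\sqrt2\,\mathbb E|\xi|)^2$.

The hull in (b) is the translate of a convex set by the independent Gaussian vector $(B_\varepsilon^++B_\varepsilon^-)/2$. The origin is therefore almost surely not on its boundary. Realize $n^\pm=\lfloor E^\pm/h\rfloor$ with independent standard exponential variables $E^\pm$. If the origin is in the interior and both $E^\pm\ge1$, then $0\in H_m$ for all large $m$. Fatou's lemma and (A.1) give

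$$p_d(\varepsilon)\le2e^2\,\mathbb P(\Pi_\varepsilon+\Pi'\ge d+1).$$

By (2.6), $\int_0^1\mathbb P(\Pi_\varepsilon\ge k)\,d\varepsilon\le2^{-k}$ for every integer $k$. Hence $\int_0^1p_d\le e^22^{-d}\,\mathbb E2^{\Pi'}$. □

**Lemma A.2.** *For all sufficiently large $d$ and $h=e^{-d/2}$, the hull $H$ in Lemma A.1(a) satisfies*

$$\mathbb P\big(H\supset\mathbb B(0,\tfrac14d^{-3/2}\sqrt h)\big)\ge c\,d^{-1/2}2^{-d}/h .$$

**Proof.** We have $\Lambda\ge d/2$ and $e^{-\Lambda}\ge h/2$. Lemma A.1(a) and Stirling's formula give

$$p:=\mathbb P(0\in H)\ge c\,d^{-1/2}2^{-d}/h .$$

In particular, $p\ge e^{-d/4}$ for large $d$.

Divide the walks by $\sqrt h$, so that their steps $X_k^\pm$, defined for all $k\ge1$, are standard Gaussian. Put $U=(X_1^++X_1^-)/2$ and $H'=H-U$. Let $M$ be a large absolute multiple of $d$, and let

$$z=\frac1M\sum_{k=2}^{M+1}\frac{S_{k-1}^++S_k^+}{2}-U .$$

Let $\mathcal E$ be the event on which

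$$n^+>M,\qquad |z|^2\le8(M+1)d,\qquad \inf_{|v|=1}\frac1M\sum_{k=2}^{M+1}|v^\top X_k^+|\ge\frac12 .$$

The triple $(H',z,\mathcal E)$ is independent of $U$.

The first condition fails with probability at most $(M+1)h$. The second fails with probability at most $\mathbb P(\chi_d^2>8d)\le e^{-d}$. For the third, consider the largest deviation, over unit vectors $v$, of the average from $\sqrt{2/\pi}$. By symmetrization and contraction its mean is at most $4\sqrt{d/M}$, and it is $M^{-1/2}$-Lipschitz in the steps. Gaussian concentration bounds the failure probability by $e^{-d}$. Thus $\mathbb P(\mathcal E^c)=o(p)$.

On $\mathcal E$, the set $H'$ contains the Minkowski average of the $M$ segments $[S_{k-1}^+,S_k^+]-U$. Comparing support functions shows that this average contains $\mathbb B(z,1/4)$. With $\lambda=d^{-3/2}$, convexity gives

$$\mathbb B\big((1-\lambda)x+\lambda z,\ \lambda/4\big)\subset H'\qquad\text{for every }x\in H'.$$

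The density $\gamma$ of $-U$ is proportional to $e^{-|x|^2}$. Since $|z|\le Cd$ on $\mathcal E$,

$$(1-\lambda)^d\,\gamma\big((1-\lambda)x+\lambda z\big)\ge c\,\gamma(x)\qquad\text{for }|x|\le2\sqrt d .$$

Condition on $(H',z,\mathcal E)$ and change variables. This yields

$$\mathbb P\big(\mathbb B(-U,\lambda/4)\subset H'\big)\ge c\,\mathbb P\big(\mathcal E,\ -U\in H',\ |U|\le2\sqrt d\big)\ge c\big(p-\mathbb P(\mathcal E^c)-e^{-d}\big).$$

The right side is at least $cp/2$ for large $d$. □

**Proof of Theorem 1.** Replacing $f$ by $z\mapsto f(\Sigma^{1/2}z)/\Sigma_{11}$ preserves the number of portfolios, so we may take $\Sigma=I_d$. Let $T$ be standard exponential and independent of $B$, and put $\zeta_T=(B_T,\operatorname{conv}B[0,T])$. Given $T$, this has the law of $\sqrt T\zeta$. We first bound $\mathbb E(f(\zeta_T)-T)^2$ from below. Let $\mathcal V$ be the set of unit directions whose highs $f$ uses. It is the whole sphere in general, and has at most $2N$ points if $f$ uses $N$ portfolios.

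*Step 1: An embedded Gaussian walk.* We use the walk on spheres of Muller (1956), with random radii. The exit time of $B$ from the unit ball is independent of the exit point $\vartheta$, which is uniform on the sphere. By optional stopping, its Laplace transform is $1/\Phi$, where

$$\Phi(s)=\mathbb Ee^{\sqrt{2s}\,\vartheta_1}=1+\frac sd+\frac{s^2}{2d(d+2)}+\dots=\prod_{k\ge1}(1+a_ks),\qquad a_k>0 .$$

The last equality is the product formula for Bessel functions (see Kent, 1978). Comparing coefficients gives $\sum a_k=1/d$ and $\sum a_k^2=2/(d^2(d+2))$.

Fix $\varepsilon\in(0,1]$ and let $Y\sim N(0,\varepsilon I_d)$. Independently of $(B,T)$, draw independent radii $\rho_j$ from the law

$$e^{-\varepsilon}\,\Phi(x^2)\,\mathbb P(|Y|\in dx).$$

This is a probability measure because $\mathbb E\Phi(|Y|^2)=\mathbb Ee^{\sqrt2Y_1}=e^\varepsilon$. Put $t_0=0$, and let $t_j$ be the first time after $t_{j-1}$ at which $B$ is at distance $\rho_j$ from $B_{t_{j-1}}$. Set $S_j=B_{t_j}$ and $n=\max\{j:t_j<T\}$. *Piece $j$* is the increment path of $B$ on $[t_{j-1},t_j]$.

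By the strong Markov property and the memorylessness of $T$, a piece that starts before $T$ is completed with probability $\mathbb E[1/\Phi(\rho_1^2)]=e^{-\varepsilon}$. Given $n$, the completed pieces are independent of one another and of the final, incomplete piece. Their common law is the original one reweighted by $e^{-\text{duration}}$. This reweighting cancels the factor $\Phi(x^2)$ in the law of the radius. Hence $(S_j)_{j\le n}$ is a killed walk with mesh $\varepsilon$.

Given a step of length $x$, the duration of a completed piece has Laplace transform $s\mapsto\Phi(x^2)/\Phi((1+s)x^2)$. Its variance is

$$\nu(x)=\sum_k\frac{x^4a_k^2}{(1+x^2a_k)^2}\ \ge\ \frac{c\,\varepsilon^2}{d}\qquad\text{if }d\varepsilon/4\le x^2\le4d\varepsilon .\tag{A.2}$$

The variable $|Y|^2$ lies in this range with probability at least $c$.

*Step 2: Hidden pieces.* Call piece $j\le n$ *hidden* if

$$v^\top S_{j-1}+|S_j-S_{j-1}|\le\max_{0\le k\le n}v^\top S_k\qquad\text{for all }v\in\mathcal V .$$

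This property depends only on the killed walk. Let $\mathcal G$ be generated by that walk, the pieces that are not hidden, and the incomplete piece. A hidden piece stays in $\mathbb B(S_{j-1},\rho_j)$, so it cannot exceed the maximum of the walk in any direction of $\mathcal V$. Hence $f(\zeta_T)$ is $\mathcal G$-measurable. Given $\mathcal G$, the hidden durations are independent with variances $\nu(\rho_j)$. Therefore

$$\mathbb E(f(\zeta_T)-T)^2\ge\mathbb E\operatorname{Var}(T\mid\mathcal G)=\mathbb E\sum_{j\le n}\nu(\rho_j)\mathbf 1\{j\text{ hidden}\}.$$

With $q=e^{-\varepsilon}$, we have $\mathbb P(n=a+b+1)=\frac q{1-q}\mathbb P(n=a)\mathbb P(n=b)$ for $a,b\ge0$. The expected sum is thus $q/(1-q)$ times the contribution of a single step from $0$ to $Y$, in the walk with points $S_k^-$ and $Y+S_k^+$. Here $S^\pm$ are independent killed walks with mesh $\varepsilon$, independent of $Y$.

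Let $m(v)$ be the maximum of $v^\top S_k^\pm$ over both walks. The step is hidden if $m(v)\ge2|Y|$ for all $v\in\mathcal V$. Using (A.2) and $q/(1-q)\ge1/(2\varepsilon)$, we obtain

$$\mathbb E(f(\zeta_T)-T)^2\ge\frac{c\,\varepsilon}d\ \mathbb P\big(m(v)\ge4\sqrt{d\varepsilon}\ \text{ for all }v\in\mathcal V\big).\tag{A.3}$$

*Step 3: All portfolios.* Take $h=e^{-d/2}$ and $\varepsilon=h/(256d^4)$, so that $4\sqrt{d\varepsilon}=\frac14d^{-3/2}\sqrt h$. Keeping every $(256d^4)$-th point of $S^\pm$ gives killed walks with mesh $h$. For large $d$, Lemma A.2 and (A.3) yield

$$\mathbb E(f(\zeta_T)-T)^2\ge c\,d^{-11/2}2^{-d}.\tag{A.4}$$

An estimator in a lower dimension is also an estimator in a higher dimension that ignores some coordinates. So (A.4) holds for every $d$ after decreasing $c$.

*Step 4: $N$ portfolios.* Fix a unit vector $v$ and $x>0$. Let $\eta$ be the first index at which the unkilled walk $v^\top S_k^+$ exceeds $x$. The process $q^k\exp(\sqrt2\,v^\top S_k^+)$ is a martingale, and it is at most $q^ke^{\sqrt2x}$ before $\eta$. Its value at $\eta$ therefore has mean one. Given $\eta$, the overshoot is stochastically smaller than $\sqrt\varepsilon|\xi|$, because the normal law has an increasing hazard rate. Consequently,

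$$\mathbb P(\eta\le n^+)=\mathbb Eq^\eta\ge\frac{e^{-\sqrt2x}}{\mathbb Ee^{\sqrt{2\varepsilon}|\xi|}}\ge1-C(x+\sqrt\varepsilon).$$

The two walks are independent, so $\mathbb P(m(v)<4\sqrt{d\varepsilon})\le Cd\varepsilon$. Take $\varepsilon=c/(Nd)$ with $c$ small, and apply a union bound in (A.3). This gives

$$\mathbb E(f(\zeta_T)-T)^2\ge c/(Nd^2).\tag{A.5}$$

*Step 5: From squared error to risk.* Let $\bar R=\sup_sR(f;sI_d,L)$. Both losses increase on $[1,\infty)$ and satisfy $L(x)\ge(x-1)^2/(2\max(x,1))$. For $A>0$, this gives $(f\wedge A-T)^2\le2AT\,L(f/T)$ when $T\le A$. When $T>A$, we have $(f\wedge A-T)^2\le T^2$. Hence

$$\mathbb E(f(\zeta_T)\wedge A-T)^2\le2A\bar R+(A^2+2A+2)e^{-A}.$$

Choose $A=Cd$ so large that the last term is at most half the right side of (A.4). It is then at most half the left side, since (A.4) applies to $f\wedge A$. So $4A\bar R$ is at least the left side. Applying (A.4) and (A.5) to $f\wedge A$ proves both assertions. □

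The proof of Theorem 2 rests on two further lemmas. Lemma A.3 bounds the risk of $g$, and Lemma A.4 removes the nuisance parameter $\Sigma/\Sigma_{11}$.

**Lemma A.3.** *For a suitable absolute constant $\Gamma$ and integers $m(d)$, we have $\mathbb E\,L(g(\zeta))\le C2^{-d}$ for both losses and all $d\ge2$.*

**Proof.** Write $B=(B',B'')$, $D=d-1$ and $\varepsilon=2^{-d}$.

*Step 1: Gaps.* Let $\mathcal S_m=\{\tau_0,\dots,\tau_{m+1}\}$. A *gap* is an interval between consecutive distinct points of $\mathcal S_m$. The sum of the squared gap lengths is

$$Q=4\int_0^1\operatorname{dist}(t,\mathcal S_m)\,dt .$$

Suppose that $\operatorname{dist}(t,\bigcup_m\mathcal S_m)>\eta$. Then $B_t'$ lies in the convex hull of $\{B_s':s\in[0,1],\ |s-t|\ge\eta\}$. Otherwise some rational $v_j$ would strictly separate it from this compact set, which would force $|\tau_j-t|<\eta$. The increments of $B'$ forward and backward from $t$ are independent Brownian motions. So this event has probability at most $p_D(\eta)$. By dominated convergence and Lemma A.1(b),

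$$\lim_{m\to\infty}\mathbb EQ\le4\int_0^1p_D(\eta)\,d\eta\le C2^{-d}.$$

Fix $m$ such that $\mathbb EQ\le2C2^{-d}$.

*Step 2: Distances measure time.* Let $\Omega_0$ be the event that $\bar s\in[1/\Gamma,\Gamma]$ and, for all $s,t\in[0,1]$,

$$\frac{|t-s|+\varepsilon}\Gamma\le\frac{|B_t'-B_s'|^2}{|B_1'|^2}+\varepsilon\le\Gamma(|t-s|+\varepsilon).\tag{A.6}$$

We claim that $\mathbb P(\Omega_0^c)\le4^{-d}$ for an absolute $\Gamma$.

For $\gamma>e$, Chernoff's bound shows that each of $\mathbb P(\chi_D^2<D/\gamma)$ and $\mathbb P(\chi^2_D>\gamma D)$ is at most $(e/\gamma)^{D/2}$. Apply this to the at most $4^d$ pairs of points in the grid of mesh $\varepsilon$, and apply Lévy's maximal inequality to its $2^d$ cells. Since $D\ge d/2$, there is an absolute $\gamma$ for which the following hold with probability at least $1-4^{-d}$:

- For all distinct grid points $s$ and $t$, $|B_t'-B_s'|^2/(D|t-s|)\in[1/\gamma,\gamma]$.
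- In every cell, $B'$ stays within $\sqrt{\gamma D\varepsilon}$ of its value at the left endpoint.

Rounding arbitrary $s$ and $t$ down to the grid then gives

$$\frac{|B_t'-B_s'|^2}D\le2\gamma|t-s|+10\gamma\varepsilon,\qquad|t-s|\le2\gamma\frac{|B_t'-B_s'|^2}D+9\gamma^2\varepsilon .$$

Together with $|B'_1|^2/D\in[1/\gamma,\gamma]$, this proves the claim.

*Step 3: Every chain is correctly ordered.* Work on $\Omega_0$. By (A.6), condition (2.4) implies

$$|\tau_{j_a}-\tau_{j_{a-1}}|<|\tau_k-\tau_{j_{a-1}}| .$$

Almost surely $0<\tau_j<1$ for $1\le j\le m$, so $\tau_{j_0}=0<\tau_k$. By induction, $\tau_{j_a}<\tau_k$ for all $a$. Thus $j\prec k$ implies $\tau_j<\tau_k$.

*Step 4: A fine chain exists.* Still on $\Omega_0$, identify each point of $\mathcal S_m$ with one of its indices. For $t\in\mathcal S_m\setminus\{0\}$, let $\pi(t)$ be the smallest left endpoint $a<t$ of a gap $(a,b)$ such that

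$$t-a\le\Gamma^4(b-a+\varepsilon).\tag{A.7}$$

The gap ending at $t$ satisfies (A.7), so $\pi(t)$ exists. Every gap $(a,b)$ to the left of $\pi(t)$ violates (A.7). For such a gap, (A.6) gives

$$\delta(a,t)>\Gamma^3(b-a+\varepsilon)\ge\Gamma^2\delta(a,b).$$

The successive points of $\mathcal S_m$ from $0$ to $\pi(t)$ therefore satisfy (2.4), and $\pi(t)\prec t$.

Put $s_0=1$ and $s_{i+1}=\pi(s_i)$, stopping when $s_I=0$. The minimality of $\pi(s_i)$ gives $s_i-s_{i+2}>\varepsilon$, so $I\le3/\varepsilon$. Let $G_i$ be the length of the gap that starts at $s_{i+1}$. These gaps are distinct, and (A.6) and (A.7) give $\delta(s_{i+1},s_i)\le C(G_i+\varepsilon)$. Hence

$$\sum_i\delta(s_{i+1},s_i)^2\le C(Q+I\varepsilon^2)\le C(Q+\varepsilon).$$

The selected chain satisfies the same bound. By Step 3 and (A.6), its time increments $\Delta_a$ are positive, sum to one, and satisfy $\sum_a\Delta_a^2\le C(Q+\varepsilon)$.

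*Step 5: The risk.* The chain, its times and $\Omega_0$ depend only on $B'$, which is independent of $B''$. Thus, on $\Omega_0$,

$$\mathbb E[(RV-1)^2\mid B']=2\sum_a\Delta_a^2\le C(Q+\varepsilon).$$

On $\Omega_0$, the interval $[\bar s/\Gamma,\Gamma\bar s]$ contains 1 and is contained in $[\Gamma^{-2},\Gamma^2]$. So $L(g)\le C(RV-1)^2$ there.

By convexity we always have $L(g)\le L(\bar s/\Gamma)+L(\Gamma\bar s)$. Since $\bar s\sim\chi^2_D/D$, this bound has a second moment that is bounded uniformly in $D$. By the Cauchy–Schwarz inequality, $\Omega_0^c$ contributes at most $C2^{-d}$ to the risk. □

The next lemma uses the logarithmic flatness of the planar Brownian hull near an extreme point, a phenomenon studied by Cranston et al. (1989) and Burdzy and San Martín (1989). Let $\omega=\sum_j(u(e_j)+u(-e_j))$ be the sum of the assets' ranges. For linearly independent $v$ and $w$, and $\lambda_k=2^{-k^2}$, put

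$$\Upsilon(\lambda)=u(v+\lambda w)+u(v-\lambda w)-2u(v),\qquad\Psi_n=\frac1n\sum_{k=1}^n\Big(\frac{\Upsilon(\lambda_k)}\omega\Big)^{\lambda_k}.$$

The statistic $\Psi_n$ is continuous and scale-invariant on $\mathcal Z$. Define

$$\theta(v,w)=\frac{\big(v^\top\Sigma v\cdot w^\top\Sigma w-(v^\top\Sigma w)^2\big)^{1/2}}{v^\top\Sigma v}.$$

**Lemma A.4.** *If positive definite matrices $\Sigma_n$ converge to a positive definite $\Sigma$, then $\Psi_n(\Sigma_n^{1/2}\zeta)\to4\theta/(\pi+4\theta)$ in probability, where $\theta=\theta(v,w)$. If $\Sigma_n\equiv\Sigma$, the convergence is almost sure.*

**Proof.** Represent the two portfolio paths as $aX$ and $a(bX+\theta Y)$, where $a>0$ and $X,Y$ are independent scalar Brownian motions. Let $\tau$ maximize $X$ on $[0,1]$, and put $\tilde X=X_\tau-X\ge0$ and $\tilde Y=Y-Y_\tau$. Then

$$\Upsilon(\lambda)/a=\sum_\pm\max_t\big(\pm\lambda\theta\tilde Y_t-(1\pm\lambda b)\tilde X_t\big).$$

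Let $\ell(\mu)$ be the largest value of $(\tilde X_t^2+\tilde Y_t^2)^{1/2}$ over the times at which $\tilde X_t\le\mu|\tilde Y_t|$. If $0<\theta_-<\theta<\theta_+$, then for all small $\lambda$,

$$\lambda^2\,\ell(\theta_-\lambda)\le\Upsilon(\lambda)/a\le\ell(\theta_+\lambda).$$

The left inequality follows by evaluating at a time that attains $\ell(\theta_-\lambda)$. The right one holds because both maxima are nonnegative, and so are attained where $\tilde X\le\theta_+\lambda|\tilde Y|$. The threshold for $\lambda$ is locally uniform in $(b,\theta)$. The factors $\lambda_k^{2\lambda_k}$ and $(a/\omega)^{\lambda_k}$ tend to one. It therefore suffices to show that, for each fixed $\theta>0$,

$$\frac1n\sum_{k\le n}\ell(\theta\lambda_k)^{\lambda_k}\to\frac{4\theta}{\pi+4\theta}\quad\text{almost surely}.\tag{A.8}$$

Since $\tilde X>0$ away from $\tau$, this statement depends only on the paths in an arbitrarily small neighborhood of $\tau$. Given $\tau$, the two sides of $\tilde X$ are independent Brownian meanders (Denisov, 1984). The law of a meander is absolutely continuous with respect to that of a three-dimensional Bessel process (Imhof, 1984). On each side we may thus replace $(\tilde X,\tilde Y)$ by $(|(\Xi^1,\Xi^2,\Xi^3)|,\Xi^4)$, where $\Xi$ is a four-dimensional Brownian motion on $[0,1]$, independently for the two sides.

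Consider one side and the time inversion $\hat\Xi_s=s\,\Xi_{1/s}$, $s\ge1$. In the clock $\int_1^s|\hat\Xi|^{-2}$, its angle $\varphi$ with the fourth axis is a diffusion on $(0,\pi)$ with generator $\frac12\partial^2+\cot\varphi\,\partial$. Let $T_\alpha$ be the exit time of this diffusion from $(\alpha,\pi-\alpha)$. The condition $\tilde X\le\mu|\tilde Y|$ says that the angle is outside this interval, with $\alpha=\arctan\mu$.

By the ergodic theorem, the clock is asymptotic to $\frac12\log s$. The law of the iterated logarithm and the Dvoretzky–Erdős test give $\log|\Xi_t|\sim\frac12\log t$ as $t\downarrow0$. Combining the two sides, almost surely as $\mu\downarrow0$,

$$\log(1/\ell(\mu))\sim\min(T_\alpha^+,T_\alpha^-),\qquad\alpha=\arctan\mu.\tag{A.9}$$

For $0\le s<1/2$, the function

$$\psi_s(\varphi)=\frac{\cos\big(\sqrt{1-2s}\,(\pi/2-\varphi)\big)}{\sin\varphi}$$

is symmetric about $\pi/2$ and is an eigenfunction of the generator with eigenvalue $s$. Hence $\mathbb E_\varphi e^{-sT_\alpha}=\psi_s(\varphi)/\psi_s(\alpha)$. Differentiating at $s=0$ gives $\mathbb E_\varphi T_\alpha\le\pi/(2\alpha)$.

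Put $\alpha_k=\arctan(\theta\lambda_k)$. Since $\sum_k\lambda_k/\lambda_{k-1}<\infty$, we have $\lambda_kT_{\alpha_{k-1}}\to0$ almost surely. Given the initial angle, the variables $\lambda_k(T_{\alpha_k}-T_{\alpha_{k-1}})$ are independent for large $k$, by the strong Markov property and symmetry. Their Laplace transforms at $z\ge0$ satisfy

$$\frac{\psi_{z\lambda_k}(\alpha_{k-1})}{\psi_{z\lambda_k}(\alpha_k)}\to\frac1{1+\pi z/(2\theta)} .$$

The minimum over the two sides thus converges in law to an exponential variable $E$ with rate $4\theta/\pi$, for which $\mathbb Ee^{-E}=4\theta/(\pi+4\theta)$. The strong law for bounded independent variables and (A.9) give (A.8). □

**Proof of Theorem 2.** Note that $\theta(v,w)/\theta(w,v)=w^\top\Sigma w/v^\top\Sigma v$. Take $v=e_1$, and let $w$ range over $e_j$ for $j\ge2$ and $e_j+e_k$ for $j<k$. Let $\boldsymbol\Psi_n$ collect the statistics $\Psi_n$ for these pairs, in both orders. By Lemma A.4 and polarization, its limit determines $\Sigma/\Sigma_{11}$ continuously.

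(a) It follows that there is a scale-invariant Borel statistic $\hat A$, with positive definite values, that equals $(\Sigma/\Sigma_{11})^{1/2}$ almost surely under each $\Sigma$. Put $f(z)=g(\hat A(z)^{-1}z)$. Then $f(\Sigma^{1/2}\zeta)=\Sigma_{11}\,g(\zeta)$ almost surely, and Lemma A.3 applies.

(b) By equivariance, it suffices to consider the compact set $\mathcal M$ of matrices with $\Sigma_{11}=1$ and condition number at most $M$. The set $\mathcal Z_1=\{\omega=1\}$ is compact by Blaschke's selection theorem. Every equivariant estimator has the form $\omega^2e^{\phi(z/\omega)}$ for a function $\phi$ on $\mathcal Z_1$. Also, $L(a\,\omega(\zeta)^2)$ is integrable for every $a>0$. We make three approximations, each of which increases both risks by at most $2^{-d}$.

First, take the function $\phi$ associated with $g$. Truncate it at a high level, and then use Lusin's theorem to replace it by a continuous function with the same bound. Both risks at $I_d$ converge by dominated convergence; for the truncation, the loss is dominated by $L(g)+L(\omega^2)$. This gives a regular estimator $\tilde g$ with $\mathbb EL(\tilde g(\zeta))\le C2^{-d}$.

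Second, consider the map that sends the limit of $\boldsymbol\Psi_n$ to $\log\Sigma^{1/2}$, for $\Sigma\in\mathcal M$. By Tietze's theorem it has a bounded continuous extension $\Theta$ with values in the symmetric matrices. Put $\hat A_n=\exp\Theta(\boldsymbol\Psi_n)$ and $f_n(z)=\tilde g(\hat A_n^{-1}z)$. The estimator $f_n$ is regular. Along any convergent sequence $\Sigma_n\in\mathcal M$, Lemma A.4 gives $\hat A_n^{-1}\Sigma_n^{1/2}\to I_d$ in probability. Hence $f_n(\Sigma_n^{1/2}\zeta)\to\tilde g(\zeta)$ in probability, while its ratio to $\omega(\zeta)^2$ stays between two positive constants. By dominated convergence and compactness,

$$\sup_{\Sigma\in\mathcal M}R(f_n;\Sigma,L)\to\mathbb EL(\tilde g(\zeta)).$$

Fix a large $n$.

Third, the coordinates of $r$ and the functions $u(v)$ separate the points of $\mathcal Z_1$. By the Stone–Weierstrass theorem, $\log f_n$ can be approximated uniformly on $\mathcal Z_1$ by a polynomial $\phi$ in finitely many of them. The estimator $f=\omega^2e^{\phi(z/\omega)}$ is regular and uses finitely many portfolios. The ratio $f/f_n$ is uniformly as close to one as we wish, so the risks of $f$ and $f_n$ are uniformly close on $\mathcal M$. □
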